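\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{assm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\C}{\mathcal{S}}
\newcommand{\IntC}{\mathrm{Int}(\mathcal{S})}
\newcommand{\AL}{\mathcal{A}_L}
\newcommand{\RL}{\mathcal{R}_L}

\title{\LARGE \bf Sharp optimality-gap exponents for safe Q-learning\\ with convex barriers on fully actuated linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe Q-learning enforces a state constraint without system identification by adding a barrier gradient, scaled by a constant Lagrange multiplier, to a learned linear quadratic regulator. This paper quantifies the resulting loss for fully actuated linear systems with $n\ge2$ states and a norm constraint. The Q-function leaves a gyroscopic part of the system matrix undetermined. Let $L$ bound the norm of this part, let $d=\lfloor n/2\rfloor$, and suppose that the smallest eigenvalue of the Riccati solution is simple. For every convex barrier, every constant multiplier and every actor bounded independently of $L$, we prove that the worst-case ratio to the constrained optimal cost is at least of order $L^{1/4}$ for $n=2,3$ and $L^{d/(2d+1)}$ for $n\ge4$, up to a logarithmic factor when $n=4,5$. An explicit barrier, applied through the inverse of the input matrix, attains these exponents. We also show that the exact Karush-Kuhn-Tucker multiplier of a radial convex barrier, computed from the true plant, has a ratio at least of order $L^{d/(d+3)}$. For $n\ge6$ it is therefore polynomially worse than the explicit constant-gain controller.
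\end{abstract}

\section{Introduction}
Continuous-time Q-learning \cite{vam} seeks the linear quadratic regulator (LQR) of an uncertain plant by estimating an action-value function in place of the dynamics. For the unconstrained problem nothing is lost in this way, since the Q-function determines the optimal policy. With state constraints, the optimal input also depends on when the trajectory will approach the boundary of the safe set.

Bandyopadhyay and Bhasin \cite{source} extended Q-learning to the constrained setting. They minimize the Q-function subject to a reciprocal control barrier function inequality \cite{ames}. The Karush-Kuhn-Tucker (KKT) multiplier of this problem involves the unknown system matrix, so they replace it by a constant, which gives a safeguarding controller of the type introduced by Cohen and Belta \cite{cohen}. They point out that the result has an optimality gap depending on the constant, compare several constants numerically, and propose the KKT multiplier as a direction for improvement. A state-dependent multiplier is estimated in their later work \cite{lagr}. This raises two questions. How small can the gap be made by designing the barrier, the constant and the learning law? Would the exact multiplier remove it?

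It is well known that pointwise safety corrections are myopic. They can create undesired equilibria and limit cycles \cite{mestres}, although suitably scaled filters are optimal for costs constructed from the filter itself \cite{krstic}. Minimization of an action-value function or a Hamiltonian over the safe inputs is studied in \cite{gros,lessard}. Autenrieb et al.\ \cite{auten} learn the future cost of interventions in discrete time and bound a suboptimality ratio in terms of the slack realized along a trajectory. A separate line of work shows that value functions discard information about the dynamics, and measures the loss through sample efficiency \cite{sun,cheikhi}. We are not aware of earlier lower bounds on the closed-loop cost that hold over all convex barriers and all gains, or of matching upper bounds.

\subsection{Contributions}
We consider an invertible input matrix, positive definite weights, and the unit ball as the safe set. The uncertain plants all have the same Q-function and lie within distance $L$ of a fixed plant. Performance is the worst ratio of the incurred cost to the constrained optimal cost, over these plants and over initial states at distance at least $1/L$ from the boundary. With $d=\lfloor n/2\rfloor$, define
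\begin{equation}\label{eq:exp}
\alpha_n\triangleq\begin{cases}1/4,& d=1,\\ d/(2d+1),& d\ge2,\end{cases}
\qquad
\rho_n(L)\triangleq\begin{cases}L^{\alpha_n},& d\ne2,\\ (L/\log L)^{2/5},& d=2.\end{cases}
\end{equation}
The two lower bounds below assume that the smallest eigenvalue of the Riccati solution is simple.
\begin{enumerate}
\item Every constant-multiplier controller with a convex barrier and an actor bounded independently of $L$ has ratio $\Omega(\rho_n(L))$, even if the Q-function is known from the start (Theorem \ref{thm:lower}). A convex barrier designed for one known plant can have ratio arbitrarily close to one (Proposition \ref{prop:known}), so the loss is due to the missing information.
\item The exact KKT controller has ratio $\Omega(L^{d/(d+3)})$ for every positive definite radial convex barrier and every class $\mathcal K$ function chosen in common for these plants (Theorem \ref{thm:kkt}).
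\item An explicit barrier, applied through the inverse of the input matrix, has ratio $O(L^{\alpha_n})$ (Theorem \ref{thm:upper}). The exponent $\alpha_n$ is thus sharp in every dimension.
\end{enumerate}

\subsection{Mathematical notations used}
The Euclidean norm and its induced matrix norm are written $\norm{\cdot}$, and $\norm{x}_H\triangleq(x^\top Hx)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed data $n,A_0,B,M,R,\Gamma$ introduced below, as does the threshold in the phrase ``for large $L$''. In particular, they never depend on the barrier or the multiplier.

\section{Problem Formulation and Preliminaries}
Let $n\ge2$, and consider the system and the cost
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\quad x(0)=x_0,\qquad
J\triangleq\frac12\int_0^\infty (x^\top Mx+u^\top Ru)\,dt,
\end{equation}
where $x,u\in\mathbb R^n$, the matrix $B$ is known and invertible, and $M,R\succ0$. The safe set is
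\[
\C\triangleq\{x:h(x)\ge0\},\qquad h(x)\triangleq1-\norm{x}.
\]
An ellipsoid centered at the origin reduces to this case by a linear change of coordinates. We write $J_A^*(x_0)$ for the infimum of $J$ over all inputs that keep the state in $\C$. It is finite on $\C$, because $u=-B^{-1}(A+I)x$ is such an input.

\subsection{Plants with a common Q-function}
Fix a matrix $A_0$, and let $P\succ0$ solve the Riccati equation
\begin{equation}\label{eq:are}
A_0^\top P+PA_0-PBR^{-1}B^\top P+M=0 .
\end{equation}
The unconstrained value function and policy are $V(x)=\frac12x^\top Px$ and $u^*(x)=-R^{-1}B^\top Px$. The Q-function of \cite{vam,source} is the sum of $V$ and the Hamiltonian. By \eqref{eq:are}, it equals
\[
Q(x,u)=V(x)+\tfrac12(u-u^*(x))^\top R(u-u^*(x)).
\]
Thus $A=A_0+Z$ has the same Q-function as $A_0$ exactly when it has the same Riccati solution, that is, when $Z^\top P+PZ=0$. We call such a $Z$ gyroscopic and define
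\[
\AL\triangleq\{A_0+Z:\ Z^\top P+PZ=0,\ \norm{Z}\le L\}.
\]
A large $L$ allows oscillations that are fast compared with the decay produced by the LQR.

Let $H\triangleq P/\lambda_{\min}(P)$ and $\chi\triangleq\norm{H}^{1/2}$, so that $\norm{x}\le\norm{x}_H\le\chi\norm{x}$. A gyroscopic $Z$ is skew-adjoint for the $H$-inner product. Hence $e^{Zt}$ preserves $\norm{\cdot}_H$, and the spectral radius $\omega$ of $Z$ satisfies $\omega\le\norm{Z}\le\chi\omega$. The LQR closed-loop matrix
\[
F\triangleq F_0+Z,\qquad F_0\triangleq A_0-BR^{-1}B^\top P,
\]
satisfies $F^\top P+PF\prec0$. Therefore $\norm{e^{Ft}}\le\chi$ for $t\ge0$, and $u^*$ is safe from every state with $\norm{x}_H\le1$.

\begin{assm}\label{as:simple}
The smallest eigenvalue of $P$ is simple.
\end{assm}

This generic assumption is used only for the lower bounds. Some condition of this kind is needed, since $u^*$ is safe on all of $\C$ when $P$ is a multiple of the identity.

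\subsection{Constant-multiplier controllers}
\begin{defn}
A \emph{convex barrier} is a convex function $\Phi:\IntC\to\mathbb R$ with locally Lipschitz gradient such that $\Phi\ge\Phi(0)=0$ and $\Phi(x)\to\infty$ as $h(x)\to0$.
\end{defn}

For a fixed invertible matrix $\Gamma$, we consider the controllers
\begin{equation}\label{eq:class}
u(t)=w(t)-\Gamma\nabla\Phi(x(t)),\qquad \norm{w(t)}\le\overline w .
\end{equation}
The convex barrier $\Phi$ may depend on $Q$ and $L$, but it is the same for all $A\in\AL$. The measurable actor signal $w$ may depend on $A$ and $x_0$ in any way.

The controller of \cite{source} with gain $k_{sb}$ and a convex barrier $B_s$ is the case $\Gamma=R^{-1}B^\top$, $\Phi=k_{sb}B_s$. Its actor weights are kept bounded by projection, so \eqref{eq:class} covers the learning transient and any bounded exploration signal. The barrier used in its simulations is, after scaling, the convex barrier
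\begin{equation}\label{eq:b}
b(x)\triangleq\Big(\frac{1}{1-\norm{x}^2}-1\Big)^2,\qquad
\nabla b(x)=\frac{4\norm{x}^2}{(1-\norm{x}^2)^3}\,x .
\end{equation}

We assign $J=\infty$ to a closed-loop trajectory that does not remain in $\IntC$ for all time, and define the cost ratio of a controller as
\begin{equation}\label{eq:ratio}
\RL\triangleq\sup_{A\in\AL}\ \sup_{0<\norm{x_0}\le1-1/L}\ \frac{J}{J_A^*(x_0)}\ \ge1 .
\end{equation}
Without a margin on $x_0$, the blow-up of $\Phi$ would make the ratio of every controller \eqref{eq:class} infinite (see the proof of Lemma \ref{lem:weak}).

\subsection{The case of a known plant}
A standard penalization argument shows that the form \eqref{eq:class} causes no loss by itself.

\begin{prop}\label{prop:known}
For each $A\in\AL$, $r\in(0,1)$ and $\delta>0$, there is a convex barrier $\Phi_A$ such that $u=u^*(x)-R^{-1}B^\top\nabla\Phi_A(x)$ gives $J\le(1+\delta)J_A^*(x_0)$ for all $\norm{x_0}\le r$.
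\end{prop}

\begin{proof}
With $u=u^*(x)+v$, we have $\dot x=Fx+Bv$ and $J=V(x_0)+\frac12\int_0^\infty v^\top Rv\,dt$. Hence $G\triangleq J_A^*-V$ is convex and finite on $\C$, continuous on $\IntC$, and zero near the origin. For $\lambda\in(r,1)$ and $\Theta>0$, let
\[
\Psi(x_0)\triangleq\min_{v}\int_0^\infty\Big(\tfrac12v^\top Rv+\Theta\,\mathrm{dist}(x,\lambda\C)^2\Big)dt .
\]
Since $F$ is Hurwitz, this functional is jointly convex in $x_0$ and the square-integrable signal $v$, has a Lipschitz gradient, and is strongly convex in $v$. So $\Psi$ is convex with a Lipschitz gradient, and dynamic programming gives the minimizer $v=-R^{-1}B^\top\nabla\Psi(x)$.

Scaling safe trajectories gives $\Psi(x_0)\le\lambda^2G(x_0/\lambda)$ for $\norm{x_0}\le r$, independently of $\Theta$. The minimizing trajectories from these states are thus uniformly H\"older continuous, and $\int\mathrm{dist}(x,\lambda\C)^2dt\to0$ uniformly as $\Theta\to\infty$. For large $\Theta$ they stay in the ball of radius $(1+\lambda)/2$. Let $b_0$ be the maximum of $b$ on this ball. Then $\Phi_A=\Psi+\max(b-b_0,0)^2$ is a convex barrier that produces the same trajectories, so $J\le V(x_0)+\lambda^2G(x_0/\lambda)$. The last term vanishes on a fixed neighborhood of the origin and tends to $G(x_0)$ uniformly as $\lambda\to1$.
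\end{proof}

\section{Lower Bounds on the Optimality Gap}
Assumption \ref{as:simple} holds throughout this section. We construct a plant whose oscillation stays inside $\C$ for as long as $d$ frequencies allow and then leaves it by a small amount. An early correction is cheap and a late one is expensive. A convex barrier strong enough to correct early is, in turn, expensive on the plant $A_0$.

For a trajectory of $A=A_0+Z$ that stays in $\C$, define
\[
\bar x(t)\triangleq e^{Zt}x_0,\qquad D(t)\triangleq\norm{x(t)-\bar x(t)}_H .
\]
Since $\frac{d}{dt}(x-\bar x)=Z(x-\bar x)+A_0x+Bu$ and $e^{Zt}$ is an $H$-isometry,
\begin{equation}\label{eq:dev}
D(t)-D(t')\le C\int_{t'}^t(1+\norm{u})\,ds,\qquad t'\le t .
\end{equation}
By the Cauchy-Schwarz inequality, if $D$ increases by at least $a>0$ over an interval of length $\tau$, then
\begin{equation}\label{eq:energy}
J\ge c\,a^2/\tau-C\tau .
\end{equation}

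\subsection{A plant with a late constraint violation}
Let $p$ be a unit vector with $Hp=p$. Choose $H$-orthonormal vectors $a_1,a_1',\dots,a_d,a_d'$ with $p=d^{-1/2}\sum_ja_j$. For an integer $K\ge2$ and $0<\omega\le L/\chi$, define
\[
Za_j=\omega K^{1-j}a_j',\qquad Za_j'=-\omega K^{1-j}a_j,
\]
and let $Z=0$ on the $H$-orthogonal complement of these vectors. Then $A=A_0+Z\in\AL$. Put
\[
N\triangleq K^{d-1},\qquad y(s)\triangleq e^{-Zs/\omega}p,\qquad
\Sigma(s)\triangleq\sum_{j=1}^d\sin^2(sK^{1-j}).
\]
We have $\norm{y}_H=1$ and $p^\top y=p^\top Hy=\frac1d\sum_j\cos(sK^{1-j})$. By Assumption \ref{as:simple}, $H-I$ is positive definite on $p^\perp$, so
\[
1-\norm{y}^2=y^\top(H-I)y\ge c\big(1-(p^\top y)^2\big)\ge c\,\Sigma/d .
\]
Together with $h(y)\le1-p^\top y$, this gives
\begin{equation}\label{eq:clear}
c\,\Sigma(s)\le h(y(s))\le s^2/2 .
\end{equation}
For $s\in[1/K,N]$, one of the angles $sK^{1-j}$ lies in $[1/K,1]$, and hence $\Sigma(s)\ge K^{-2}/2$. We can therefore fix a constant $c_0\in(0,1)$ such that
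\begin{equation}\label{eq:c0}
h(y(s))\ge3c_0\big(K^{-2}+\Sigma(s)\big),\qquad s\in[1/K,N].
\end{equation}
Finally, set
\[
\epsilon\triangleq c_0K^{-2},\qquad T\triangleq N/\omega,\qquad t_1\triangleq T-1/(K\omega).
\]

\begin{lem}\label{lem:plant}
Let $K$ be large, $K^{d+1}\le\omega\le L/\chi$ and $x_0=(1+\epsilon)y(N)$. Then the following hold.

(a) If $0\le t\le t_1$ and $\norm{x-\bar x(t)}_H\le\epsilon/2$, then $h(x)\ge c_0(K^{-2}+\Sigma(N-\omega t))\ge\epsilon$.

(b) $J_A^*(x_0)\le C(1+\omega/K^{d+3})$.

(c) Every safe trajectory with $D(t_1)\le\epsilon/2$ has $J\ge c\,\omega/K^3$.

(d) $\int_0^N(K^{-2}+\Sigma(s))^{-1}ds\le CN\Lambda$, where $\Lambda=K$ for $d=1$, $\Lambda=\log K$ for $d=2$, and $\Lambda=1$ for $d\ge3$.
\end{lem}

\begin{proof}
Since $\bar x(t)=(1+\epsilon)y(N-\omega t)$, the point $x$ in (a) is within $3\epsilon/2$ of $y(N-\omega t)$. So (a) follows from \eqref{eq:c0}.

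For (b), apply $u=-B^{-1}(A_0+(\epsilon/t_1)I)x$ on $[0,t_1]$. Then $x(t)=e^{-\epsilon t/t_1}\bar x(t)$, which is safe by (a), and $\norm{x(t_1)}_H\le1$. Apply $u^*$ from then on. Since $T/2\le t_1\le1$, the total cost is at most $C(1+\epsilon^2/T)$.

For (c), note that $\bar x(T)=(1+\epsilon)p$, so safety forces $D(T)\ge\epsilon$. Now \eqref{eq:energy} on $[t_1,T]$ gives $J\ge c\,\omega/K^3-C/(K\omega)$. The second term is absorbed by the first because $\omega\ge K^2$ and $K$ is large.

For (d), let $\psi(\phi)=(K^{-2}+\sum_j\sin^2\phi_j)^{-1}$ for $\phi\in\mathbb R^d$. The function $\psi^{-1/2}$ is $1$-Lipschitz and at least $1/K$. Hence $\psi$ changes by a bounded factor when each angle moves by at most $\pi/K$. Expand $s\in[0,\pi N)$ as
\[
s=\pi(r+i_1+i_2K+\dots+i_{d-1}K^{d-2}),\qquad r\in[0,1),\quad i_j\in\{0,\dots,K-1\}.
\]
Modulo $\pi$, the angle $s$ equals $\pi r$, and the angle $sK^{-j}$ lies in $[\pi i_j/K,\pi(i_j+1)/K)$. Integrating over $r$ and summing over the digits bounds the integral in (d) by
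\[
CN\int_{[0,\pi]^d}\psi\,d\phi\le CN\int_0^{\pi\sqrt d}\frac{\varrho^{d-1}\,d\varrho}{K^{-2}+\varrho^2}\le CN\Lambda .
\]
\end{proof}

\subsection{Constant multipliers}
\begin{lem}\label{lem:weak}
Suppose that a controller \eqref{eq:class} has $\Xi\triangleq\RL+\overline w<\infty$. Then $\norm{\nabla\Phi(x)}\le C\,\Xi/h(x)$ whenever $h(x)\ge2/L$.
\end{lem}

\begin{proof}
Run the controller on $A_0$ from a state with $0<\norm{x_0}\le1-1/L$. Since $J_{A_0}^*\le C$ on $\C$, we have $J\le C\Xi$.

Convexity gives $\norm{\nabla\Phi(x)}\ge x^\top\nabla\Phi(x)\ge\Phi(x)$. Thus, as long as $\Phi(x)\ge\Phi_0\triangleq2\norm{\Gamma^{-1}}\Xi$, we have $\norm{\Gamma\nabla\Phi}\ge2\Xi$ and
\[
\norm{u}\ge\tfrac12\norm{\Gamma\nabla\Phi}\ge1,\qquad
\Big|\frac{d}{dt}\Phi(x)\Big|\le\norm{\nabla\Phi}\,\norm{A_0x+Bu}\le C\norm{u}^2 .
\]
As $J$ is finite, the first inequality shows that the trajectory reaches $\{\Phi\le\Phi_0\}$. The second then gives $\Phi(x_0)\le\Phi_0+CJ$. Hence $0\le\Phi\le C\Xi$ on the ball of radius $1-1/L$.

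If $h(x)\ge2/L$, the point $x'$ at distance $h(x)/2$ from $x$ in the direction of $\nabla\Phi(x)$ lies in this ball. By convexity, $\frac12h(x)\norm{\nabla\Phi(x)}\le\Phi(x')-\Phi(x)\le C\Xi$.
\end{proof}

\begin{thm}\label{thm:lower}
For the system \eqref{eq:plant}, under Assumption \ref{as:simple} and for large $L$, every controller \eqref{eq:class} with a convex barrier satisfies
\[
\RL\ge c\,\rho_n(L)-\overline w .
\]
\end{thm}

\begin{proof}
We may assume that $\Xi=\RL+\overline w$ is finite. Take $\omega=L/\chi$ and $K=\lfloor\rho_n(L)^{1/d}\rfloor$. For large $L$, Lemma \ref{lem:plant} applies. Moreover, $\epsilon\ge2/L$ because $K\le L^{1/4}$, so by part (a) the initial state of that lemma is admitted in \eqref{eq:ratio}. Run the controller on this plant from this state.

Suppose first that $D$ reaches $\epsilon/2$ in $[0,t_1]$. Until it first does so, Lemma \ref{lem:weak} and Lemma \ref{lem:plant}(a) give
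\[
1+\norm{u(t)}\le\frac{C\,\Xi}{K^{-2}+\Sigma(N-\omega t)} .
\]
By \eqref{eq:dev} and Lemma \ref{lem:plant}(d), $\epsilon/2\le C\Xi N\Lambda/\omega$. That is, $\Xi\ge cL/(K^{d+1}\Lambda)$.

Otherwise $D(t_1)\le\epsilon/2$, and Lemma \ref{lem:plant}(b),(c) give
\[
\RL\ge\frac{c\,L/K^3}{1+L/K^{d+3}} .
\]
In both cases,
\[
\Xi\ge c\min\Big\{\frac{L}{K^{d+1}\Lambda},\ \frac{L}{K^3},\ K^d\Big\}.
\]
Here $K$ is of order $L^{1/4}$ for $d=1$, $(L/\log L)^{1/5}$ for $d=2$, and $L^{1/(2d+1)}$ for $d\ge3$. In each case all three terms are at least $c\rho_n(L)$.
\end{proof}

\begin{rem}
The proof uses nothing about $w$ except its bound, and the ideal actor $u^*$ is bounded independently of $L$. Thus no change of the critic, the learning rates or the excitation can lower the exponent while $\overline w=o(\rho_n(L))$.
\end{rem}

\subsection{The exact KKT multiplier}
We now turn to the controller that the constant multiplier is meant to approximate in \cite{source}. Let $B_s(x)=\beta(\norm{x})$ be a convex barrier with $\beta(r)>0$ for $r>0$, and let $\gamma$ be a class $\mathcal K$ function on $[0,\infty)$. Set $u(0)=0$ and, for $x\ne0$,
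\begin{equation}\label{eq:kkt}
u(x)=\arg\min_u\ Q(x,u)\quad\text{s.t.}\quad\nabla B_s(x)^\top(Ax+Bu)\le\gamma(1/B_s(x)).
\end{equation}
This controller uses the true matrix $A$. The functions $\beta$ and $\gamma$ may depend on $Q$ and $L$, but they are the same for all $A\in\AL$.

\begin{thm}\label{thm:kkt}
For the system \eqref{eq:plant}, under Assumption \ref{as:simple} and for large $L$, every controller \eqref{eq:kkt} satisfies $\RL\ge cL^{d/(d+3)}$.
\end{thm}

\begin{proof}
The constraint in \eqref{eq:kkt} reads
\[
\frac{d}{dt}\norm{x}\le\sigma(h(x)),\qquad
\sigma(\eta)\triangleq\frac{\gamma(1/\beta(1-\eta))}{\beta'(1-\eta)} ,
\]
and $\sigma$ is positive and nondecreasing on $(0,1)$. Also, $u=u^*(x)$ whenever $u^*(x)$ satisfies the constraint.

Take $K=\lfloor L^{1/(d+3)}\rfloor$, so that $\epsilon\ge c_0L^{-1/2}$. It suffices to find an admitted plant and initial state with $J_A^*\le C$ and $J\ge cL/K^3$. By \eqref{eq:clear}, there is a constant $c_1>0$ with $c_1\eta\le h(y(\sqrt\eta))\le\eta/2$ for $\eta\in(0,1)$. Put $\delta=c_1/(2\chi)$.

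\emph{Case 1: $\sigma(\eta)\le\delta L\sqrt\eta$ for some $\eta\in[\epsilon,1)$.}
Take $\omega=L/\chi$ and $x_0=y(\sqrt\eta)$. Then $h(x_0)\ge c_1\epsilon\ge1/L$ for large $L$. Since $\norm{x_0}_H=1$, the LQR is safe and $J_A^*(x_0)\le C$. Whenever $\norm{x}\ge\norm{x_0}$, the norm grows at rate at most $\sigma(\eta)$. At the time $\tau=\sqrt\eta/\omega$ we therefore have
\[
h(x(\tau))\ge c_1\eta-\delta\chi\eta=c_1\eta/2,
\]
while $\bar x(\tau)=p$. Hence $D(\tau)\ge c_1\eta/2$, and \eqref{eq:energy} gives $J\ge cL\eta^{3/2}-C/L\ge cL/K^3$.

\emph{Case 2: $\sigma(\eta)>\delta L\sqrt\eta$ for all $\eta\in[\epsilon,1)$.}
Use Lemma \ref{lem:plant} with $\omega=\delta'L$, where $\delta'\le1/\chi$ is a small constant. As long as $t\le t_1$ and $D\le\epsilon/2$, we have $h(x)\ge\epsilon$ and $1\le\norm{x}_H\le1+2\epsilon$. Consequently $\norm{x}\ge1/\chi$ and
\[
\norm{(H-I)x}^2\le C\big(\norm{x}_H^2-\norm{x}^2\big)\le Ch(x).
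\]
Since $x^\top HZx=0$, the growth rate of $\norm{x}$ under $u^*$ is
\[
\frac{x^\top F_0x-x^\top(H-I)Zx}{\norm{x}}\le C+C\delta'L\sqrt{h(x)} .
\]
Fix $\delta'$ so that $C\delta'\le\delta/2$. As $L\sqrt\epsilon\to\infty$, this rate is below $\sigma(h(x))$ for large $L$. So $u=u^*(x)$, and \eqref{eq:dev} gives $D\le CT\le CK^{-4}<\epsilon/2$. By continuity, $D<\epsilon/2$ on all of $[0,t_1]$. Lemma \ref{lem:plant}(b),(c) now give $J_A^*(x_0)\le C$ and $J\ge cL/K^3$.
\end{proof}

\begin{rem}
Only the two properties in the first paragraph of the proof were used. The bound therefore also holds for the usual quadratic-program filter of $u^*$ with the zeroing barrier $1-\norm{x}^2$ \cite{ames}, for any class $\mathcal K$ function and any positive definite input weighting.
\end{rem}

\section{A Barrier with the Optimal Exponent}
We combine uniform damping with a very thin copy of the barrier \eqref{eq:b}:
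\begin{equation}\label{eq:best}
u=u^*(x)-B^{-1}\nabla\Phi(x),\qquad
\Phi(x)=\frac\kappa2\norm{x}^2+L^{-8}b(x),\qquad\kappa\triangleq L^{\alpha_n}.
\end{equation}
This controller has the form \eqref{eq:class} with $\Gamma=B^{-1}$ and $\overline w\le C$, and it requires only $Q$, $B$ and $L$. When $BR^{-1}B^\top$ is a multiple of the identity, $B^{-1}$ is a multiple of $R^{-1}B^\top$. In that case \eqref{eq:best} is the control law of \cite{source} with the ideal actor weights and the barrier $\Phi$.

Fix $A\in\AL$ and $x_0\in\IntC$, and define
\[
E\triangleq J_A^*(x_0),\qquad
\xi(t)\triangleq e^{-\kappa t}e^{Ft}x_0,\qquad
m(t)\triangleq\max\Big\{1,\max_{0\le s\le t}\norm{\xi(s)}\Big\}.
\]
The function $m$ is Lipschitz and nondecreasing. At any $t>0$ where $\dot m(t)$ exists and is positive, the nonnegative function $m-\norm{\xi}$ vanishes, and so
\begin{equation}\label{eq:record}
m(t)=\norm{\xi(t)},\qquad\dot m(t)=\frac{d}{dt}\norm{\xi(t)} .
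\end{equation}
The path $\xi/m$ is the radial form of Skorokhod's reflection, and we shall see that the thin barrier approximates it, as in the penalization method for reflected processes \cite{lions}. We first bound the energy of the reflection.

\subsection{Energy of the boundary corrections}
The following lemma uses Dirichlet's pigeonhole argument for simultaneous approximation \cite{cassels}. If $\norm{\xi}$ sets a new record at high speed, then its near-recurrences force still larger values later. The optimal controller must pay to avoid those values too.

\begin{lem}\label{lem:rec}
For large $L$, we have $W\triangleq\int_0^\infty\dot m^2dt\le CL^{\alpha_n}E$.
\end{lem}

\begin{proof}
Any safe input satisfies $\dot x=Fx+B(u-u^*(x))$ and $\int\norm{u-u^*(x)}^2dt\le CJ$. Variation of constants thus gives $\norm{e^{Ft}x_0}\le1+C\sqrt{Et}$. Using $C\sqrt{Et}\le\kappa t+C^2E/(4\kappa)$, we obtain
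\begin{equation}\label{eq:over}
\norm{\xi(t)}\le\frac{1+C\sqrt{Et}}{1+\kappa t},\qquad m(\infty)-1\le\frac{CE}{\kappa}.
\end{equation}
Let $\omega\le L$ be the spectral radius of $Z$. If $\omega\le\kappa$, then $\dot m\le C\kappa$ and \eqref{eq:over} gives $W\le CE$. Assume from now on that $\eta\triangleq\kappa/\omega<1$.

Fix $t>0$ with $\dot m(t)>0$, and put $\theta\triangleq\dot m(t)/\omega\le C$. We claim that
\begin{equation}\label{eq:claim}
(m(t)-1)\,\theta^{d+1}\le CE/\omega .
\end{equation}
Let $C_1$ be a large constant, which is chosen last. If $\theta^{d+1}\le C_1\eta$, then \eqref{eq:claim} follows from \eqref{eq:over}. Suppose therefore that $\eta<\theta^{d+1}/C_1$.

\emph{Step 1: reduction to a torus.}
By the normal form of a skew-adjoint matrix, $e^{Zs/\omega}=U(s\nu)$. Here $U(\phi)$ rotates $d$ mutually $H$-orthogonal planes by the angles $\phi_1,\dots,\phi_d$, and $1=\nu_1\ge\dots\ge\nu_d\ge0$. Define
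\[
f(\phi)\triangleq\frac{\xi(t)^\top U(\phi)\xi(t)}{\norm{\xi(t)}},\qquad g\triangleq\nabla f(0),\qquad\tau\triangleq\omega t .
\]
The function $f$ is $2\pi$-periodic in each angle, its Hessian is bounded by $C$, and $f(0)=m(t)$. Since $\norm{\dot\xi-Z\xi}\le C\kappa$, variation of constants gives
\begin{equation}\label{eq:f}
f(s\nu)\le\norm{\xi(t+s/\omega)}+C\eta|s|,\qquad s\ge-\tau .
\end{equation}
Similarly, \eqref{eq:record} gives $g^\top\nu\ge\theta-C\eta\ge\theta/2$ for large $C_1$. Let $\zeta=\delta\theta$, where $\delta$ is a small constant. Then $\zeta\le1$, and Taylor's theorem yields
\begin{equation}\label{eq:taylor}
f(\zeta\nu+\phi)\ge m(t)+\tfrac14\zeta\theta+g^\top\phi\qquad\text{for }\norm{\phi}\le\zeta .
\end{equation}

\emph{Step 2: near-recurrences.}
For $s\in2\pi\mathbb Z\cap[0,\tau]$, the point $s\nu$ modulo $2\pi$ lies in $\{0\}\times[0,2\pi)^{d-1}$. Partition this set into at most $C\theta^{1-d}$ cells of diameter at most $\zeta$. Some cell contains the points $\phi^0,\dots,\phi^k$ of times $s_0<\dots<s_k$, where $k\ge0$ and
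\[
k+1\ge c\,\theta^{d-1}(\tau+1).
\]
For $1\le i\le k$, apply \eqref{eq:f} with $s=\zeta-(s_i-s_{i-1})\in[-\tau,0]$. The norm on its right-hand side is then at most $m(t)$. Comparison with \eqref{eq:taylor} at $\phi=\phi^{i-1}-\phi^i$ gives
\[
g^\top(\phi^i-\phi^{i-1})\ge\tfrac14\zeta\theta-C\eta(s_i-s_{i-1}).
\]
Summing over $i$, we get $g^\top(\phi^k-\phi^0)\ge\frac14k\zeta\theta-C\eta\tau$.

\emph{Step 3: a later overshoot.}
Take $s=s_k-s_0+\zeta\le\tau+1$. Since $\norm{\phi^k-\phi^0}\le\zeta$, \eqref{eq:taylor} gives
\[
f(s\nu)\ge m(t)+\tfrac14(k+1)\zeta\theta-C\eta\tau\ge m(t)+(c\,\theta^{d+1}-C\eta)(\tau+1).
\]
On the other hand, \eqref{eq:f} and \eqref{eq:over} give $f(s\nu)\le1+C\sqrt{E(\tau+1)/\omega}+C\eta(\tau+1)$. None of these constants depends on $C_1$. For large $C_1$ the terms in $\eta$ are absorbed, and
\[
(m(t)-1)+c\,\theta^{d+1}(\tau+1)\le C\sqrt{E(\tau+1)/\omega}.
\]
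Squaring and keeping only the cross term on the left proves \eqref{eq:claim}.

\emph{Step 4: integration.}
By \eqref{eq:claim}, $\dot m\le C\big(\omega^dE/(m-1)\big)^{1/(d+1)}$ almost everywhere on $\{m>1\}$. Integrating against $dm$ gives
\begin{equation}\label{eq:W}
W\le C\,E^{1/(d+1)}\big(\omega\,(m(\infty)-1)\big)^{d/(d+1)} .
\end{equation}
For $d\ge2$, \eqref{eq:over} now yields $W\le C(L/\kappa)^{d/(d+1)}E=CL^{d/(2d+1)}E$.

For $d=1$, let $T_0=2\pi/\omega$. Then $e^{ZT_0}=I$, so $\norm{e^{FT_0}}\le1+CT_0\le e^{\kappa T_0}$ for large $L$. Hence $\norm{\xi(t+T_0)}\le\norm{\xi(t)}$ for all $t\ge0$, and
\[
m(\infty)=m(T_0)\le1+C\sqrt{E/\omega}.
\]
Now \eqref{eq:W} gives $W\le CL^{1/4}E^{3/4}$. If $W>0$, then $\norm{x_0}_H>1$ and $E\ge V(x_0)\ge c$. Thus $W\le CL^{1/4}E$.
\end{proof}

\subsection{Safety and Cost Analysis}
\begin{thm}\label{thm:upper}
For the system \eqref{eq:plant}, for large $L$ and every $A\in\AL$, the controller \eqref{eq:best} renders $\IntC$ forward invariant and drives the state to the origin exponentially. Moreover,
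\[
\RL\le CL^{\alpha_n}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:b}, the closed loop is
\[
\dot x=Fx-(\kappa+\mu)x,\qquad\mu\triangleq\frac{4L^{-8}\norm{x}^2}{(1-\norm{x}^2)^3}.
\]
Near the boundary $\mu>\norm{F}$, so $\norm{x}$ decreases there and $\IntC$ is forward invariant. With $\lambda(t)\triangleq\exp\int_0^t\mu\,ds\ge1$, we have $x=\xi/\lambda$. Hence $\norm{x(t)}\le\chi e^{-\kappa t}\norm{x_0}$, and
\begin{equation}\label{eq:cost}
J\le C\int_0^\infty(\kappa^2+\mu^2)\norm{x}^2dt\le C\kappa\norm{x_0}^2+C\int_0^\infty\mu^2\norm{x}^2dt .
\end{equation}

We next show that
\begin{equation}\label{eq:lam}
m(t)\le\lambda(t)\le(1+CL^{-2})\,m(t).
\end{equation}
The first inequality holds because $\norm{x}<1$ and $\lambda$ is nondecreasing. For the second, let $t'$ be the last time in $[0,t]$ with $h(x)\le L^{-2}$, or $t'=0$ if there is none. Then $\lambda(t')\le m(t)/(1-L^{-2})$. On $(t',t]$ we have $\mu\le4L^{-2}\norm{x}^2$, whose integral is at most $CL^{-2}$. This proves \eqref{eq:lam}.

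Let $q\triangleq\xi^\top\dot\xi$. Along the closed loop,
\[
L^{-8}\frac{d}{dt}b(x)=\mu\,x^\top\dot x=\dot\lambda\lambda^{-3}q-\mu^2\norm{x}^2 .
\]
Integration by parts, with $\lambda(0)=1$ and $q(\infty)=0$, gives
\[
\int_0^\infty\mu^2\norm{x}^2dt=L^{-8}b(x_0)-\frac12\int_0^\infty(1-\lambda^{-2})\,\dot q\,dt .
\]
For $\norm{x_0}\le1-1/L$, we have $b(x_0)\le L^2\norm{x_0}^2$. Also, $|\dot q|\le CL^2\norm{\xi}^2$. By \eqref{eq:lam}, replacing $\lambda$ by $m$ therefore changes the last integral by at most $C\norm{x_0}^2$. Integrating by parts again and using \eqref{eq:record}, we find
\[
-\frac12\int_0^\infty(1-m^{-2})\,\dot q\,dt=\int_0^\infty\frac{\dot m\,q}{m^3}\,dt=\int_0^\infty\frac{\dot m^2}{m^2}\,dt\le W .
\]
Thus \eqref{eq:cost} gives $J\le C(\kappa\norm{x_0}^2+W)$. Since $E\ge V(x_0)\ge c\norm{x_0}^2$, Lemma \ref{lem:rec} yields $J\le CL^{\alpha_n}E$.
\end{proof}

\begin{rem}
For $d\ge2$, the value of $\kappa$ balances two costs. The damping contributes $\kappa$ to the ratio. It also removes late violations, which leaves a contribution $(L/\kappa)^{d/(d+1)}$ from the boundary. The KKT controller applies no correction while $u^*$ satisfies the barrier inequality, and Case 2 in the proof of Theorem \ref{thm:kkt} exploits this complementary slackness.
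\end{rem}

\section{Illustrative Example}
Let $B=R=I$, $A_0=0$ and $M=\mathrm{diag}(1,4,\dots,4)$. Then $P=\mathrm{diag}(1,2,\dots,2)$ satisfies Assumption \ref{as:simple}. The plants in $\AL$ are the lossless oscillators $A=P^{-1}\Omega$ with $\Omega^\top=-\Omega$ and $\norm{A}\le L$. All of them have the Q-function
\[
Q(x,u)=\tfrac12x^\top Px+\tfrac12\norm{u+Px}^2 .
\]
Here $B^{-1}=R^{-1}B^\top$, so Theorems \ref{thm:lower} and \ref{thm:upper} both concern the control law of \cite{source}. Table \ref{tab:exp} lists the resulting exponents.

The barrier in \eqref{eq:best} is radial, convex and positive definite, so Theorem \ref{thm:kkt} applies to it as well. For $n\ge6$, replacing its constant multiplier by the exact KKT multiplier increases the worst-case ratio by a positive power of $L$, however $\gamma$ is chosen.

\begin{table}[htbp]
\caption{Exponent of $L$ in the worst-case cost ratio}\label{tab:exp}
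\centering
\begin{tabular}{|c|c|c|}
\hline
Dimension $n$ & Best convex barrier, constant multiplier & Exact KKT multiplier\\
\hline\hline
$2,3$ & $1/4$ & $\ge1/4$\\
$4,5$ & $2/5$ & $\ge2/5$\\
$6,7$ & $3/7$ & $\ge1/2$\\
$8,9$ & $4/9$ & $\ge4/7$\\
limit as $n\to\infty$ & $1/2$ & $\ge1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
In this paper, we determined the exponent of the best worst-case cost ratio of safe Q-learning with a constant multiplier, a convex barrier and a bounded actor. The result holds for fully actuated linear systems on a ball whose Riccati solution has a simple smallest eigenvalue. The loss remains when the Q-function is known exactly, and it disappears when the barrier is designed for the true plant. From dimension six onward, the exact KKT multiplier of a radial convex barrier is worse than a suitable constant gain.

Our bounds match up to constants except for $n=4,5$, where a factor $(\log L)^{2/5}$ remains. When $BR^{-1}B^\top$ is not a multiple of the identity, the lower bound holds for $\Gamma=R^{-1}B^\top$, but we have proved the matching upper bound only for $\Gamma=B^{-1}$. Future work could address nonconvex barriers, multipliers that are scheduled or adapted over time, and underactuated plants such as the one simulated in \cite{source}.

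\begin{thebibliography}{99}
\bibitem{vam} K. G. Vamvoudakis, ``Q-learning for continuous-time linear systems: A model-free infinite horizon optimal control approach,'' \emph{Systems \& Control Letters}, vol. 100, pp. 14--20, 2017.
\bibitem{source} S. Bandyopadhyay and S. Bhasin, ``Safe Q-learning for continuous-time linear systems,'' arXiv:2304.13573, 2023.
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automatic Control}, vol. 62, no. 8, pp. 3861--3876, 2017.
\bibitem{cohen} M. H. Cohen and C. Belta, ``Safe exploration in model-based reinforcement learning using control barrier functions,'' \emph{Automatica}, vol. 147, 2023.
\bibitem{lagr} S. Bandyopadhyay and S. Bhasin, ``Lagrangian-based online safe reinforcement learning for state-constrained systems,'' \emph{Automatica}, 2025.
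\bibitem{mestres} P. Mestres, Y. Chen, E. Dall'Anese, and J. Cort\'es, ``Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles,'' arXiv:2501.09289, 2025.
\bibitem{krstic} M. Krstic, ``Inverse optimal safety filters,'' arXiv:2112.08225, 2021.
\bibitem{gros} S. Gros, M. Zanon, and A. Bemporad, ``Safe reinforcement learning via projection on a safe set: How to achieve optimality?'' \emph{IFAC-PapersOnLine}, vol. 53, no. 2, pp. 8076--8081, 2020.
\bibitem{lessard} M. Alipour Shahraki and L. Lessard, ``Constrained feedback control of nonlinear systems via approximate HJB and control barrier functions,'' arXiv:2603.16114, 2026.
\bibitem{auten} J. Autenrieb, M. Spiller, D. Silvestre, N. Cho, and J. J. Choi, ``Non-myopic safety filtering with learned intervention cost-to-go,'' arXiv:2611.21036, 2026.
\bibitem{sun} W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford, ``Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches,'' in \emph{Proc. Conference on Learning Theory}, 2019.
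\bibitem{cheikhi} D. Cheikhi and D. Russo, ``On the limited representational power of value functions and its links to statistical (in)efficiency,'' arXiv:2403.07136, 2024.
\bibitem{lions} P.-L. Lions and A.-S. Sznitman, ``Stochastic differential equations with reflecting boundary conditions,'' \emph{Comm. Pure Appl. Math.}, vol. 37, pp. 511--537, 1984.
\bibitem{cassels} J. W. S. Cassels, \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.
\end{thebibliography}

\end{document}
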